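# A SAMPLE–MEMORY TRADEOFF FOR ONE-PASS SEQUENTIAL LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential low-rank methods save optimizer memory by training a small piece of an adapter, freezing it, and moving on. They also tend to draw new data for every piece. Is the extra data necessary? We study this question in the Gaussian Leaky-ReLU teacher–student model with $d$ inputs, $m$ outputs, a rank-$r$ target of norm at most one, and exact labels. A learner sees each example once, keeps $S$ bits of active state, and may freeze that state $K$ times. Frozen copies stay readable, and computation is unrestricted. For large $d$, $r\le d^{1/3}$, $d\le S\le rd$ and $K\le c(d/r)\log(1/\epsilon)$, we prove that every learner with error $\epsilon$ needs
$$\Omega\Big(\frac{rd^2}{S}\log\frac1\epsilon\Big)$$
examples. If $m\le d$ and the state can hold a rank-one factor pair, a sequential algorithm attains this bound up to a logarithmic word-size factor. In this regime, shrinking the active rank from $r$ to one multiplies the optimal sample size by $r$, up to the same factor. Earlier memory lower bounds for exact Gaussian labels give $\Omega(d\log(1/\epsilon))$. The proof shows that a short summary of an exact batch behaves like a summary of a noisy observation, which an auxiliary sample can simulate.

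## 1 Introduction

Sequential rank-one learning assembles a low-rank matrix from pieces that are trained in turn. In fine-tuning, its attraction is memory. LoRA (Hu et al., 2022) keeps all $r$ components of an adapter trainable. A sequential method keeps one trainable and moves the others to storage that is never rewritten.

Anonymous (2026) analyze such a method for a Leaky-ReLU layer. They show that, locally and under spectral separation, a gradient on a fresh batch of $\widetilde O(d)$ examples reveals the next component. Their $r$ stages therefore consume $\widetilde O(rd)$ examples. A learner that holds all $r$ components at once needs only $\widetilde O(d)$, because each example is informative about every component. We ask whether a better algorithm could keep the small active state and avoid the factor $r$.

**Problem statement.** Examples satisfy $x\sim\mathcal N(0,I_d)$ and $y=\sigma_\alpha((\mathbf W_0+\Delta)^\top x)$. The base weight $\mathbf W_0$ is known, and $\Delta$ has rank at most $r$. A learner reads $N$ examples in one pass, with $S$ rewritable bits. Up to $K$ times, it may append its state to a read-only list. We want the smallest $N$ that permits error $\epsilon$. The learner need not use gradients, and its frozen states need not encode rank-one matrices.

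**What changes with exact labels and frozen storage.** Three features make a lower bound difficult. First, different targets give mutually singular laws to an example, so arguments based on label noise do not apply. Second, the frozen list can hold far more than the whole adapter, so total memory is not the bottleneck. Third, the components share their examples, so $r$ scalar lower bounds cannot be added. Indeed, the factor $r$ disappears if the learner may freeze after every example.

**Contributions.** Write $L=\log(1/\epsilon)$.

- We prove $NS\ge c\,rd^2L$ for all one-pass learners with $r\le d^{1/3}$, $d\le S\le rd$ and $K\le cdL/r$. Theorem 4.1 also gives weaker bounds for larger $r$ and $K$.
- We give a sequential algorithm with active rank $s$ that uses $O((r/s)dL)$ examples, for every base weight, slope and spectrum (Theorem 4.2). For $m\le d$ and $r\le d^{1/3}$, the bounds match up to the word size (Corollary 4.3).
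- We prove an information inequality for summaries of exact Gaussian measurements (Proposition 4.6). It also gives a weaker lower bound for fresh-batch procedures with unlimited memory inside each stage (Corollary 4.8).

## 2 Related Work

**Sequential low-rank adaptation.** ReLoRA (Lialin et al., 2023) trains and merges a sequence of small adapters. Alizadeh Vandchali et al. (2025) bound error propagation in sequential linear regression, and Anonymous (2026) treat the nonlinear model used here. These works study particular procedures. Our lower bound concerns all procedures with the same resources. Memory that can be written once and then reread has been studied in complexity theory (Irani et al., 1992).

**Memory and communication lower bounds.** Following Raz (2016), Sharan et al. (2019) showed that scalar Gaussian regression with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ examples for sufficiently small $\epsilon$. OpenAI (2026) proved the bound $\Omega(d\log(1/\epsilon))$ for exact labels and $O(d^2)$ bits. This is the closest result to ours, and we claim no novelty for the case $r=1$, $K=0$. The new content is the factor $rd/S$, which holds in the presence of frozen storage. Bounds that scale inversely with a bit budget are known for noisy estimation (Steinhardt & Duchi, 2015; Braverman et al., 2016; Barnes et al., 2020). They rely on controlled likelihood ratios or finite Fisher information, and exact labels provide neither.

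**Sources of the tools.** Lemma 4.4 adapts the density-restoring partition of Göös et al. (2017) to ellipsoids. High moments of projected densities appear in Sharan et al. (2019). Our determinant expansion of those moments follows the multilinear approach to the $k$-plane transform (Drury, 1984). Reverse hypercontractivity is due to Borell (1982), and Liu et al. (2020) used it for information-theoretic converses. The algorithm combines the GLM-tron update (Kakade et al., 2011), randomized range finding (Halko et al., 2011), and rank truncation (Jain et al., 2010).

## 3 Setup and Algorithm

Fix $\alpha\in[0,1]$, $\sigma_\alpha(z)=\max\{z,\alpha z\}$, any $\mathbf W_0\in\mathbb R^{d\times m}$, and $1\le r\le\min\{d,m\}$. Let $0<\epsilon\le1/2$, and set
$$L=\log(1/\epsilon),\qquad w=\log(dmL),\qquad \lambda_\alpha=(1+\alpha)/2 .$$
Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d$ exceeds a universal constant.

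**Definition 3.1.** An *$(N,S,K)$-learner* has an active state in $\{0,1\}^S$ and an initially empty frozen list. At step $i\le N$ it reads an independent example $(x_i,y_i)$. It then chooses its new state and decides whether to append a copy of that state to the list. Both choices are measurable functions of $i$, the example, the old state, the list and a random seed. It appends at most $K$ times. Its output $\widehat\Delta$ is a function of the final state, the list and the seed.

The learner has *accuracy $\epsilon$* if $\Pr(\|\widehat\Delta-\Delta\|_F\le\epsilon)\ge1/2$ for every $\Delta$ with $\operatorname{rank}\Delta\le r$ and $\|\Delta\|_F\le1$.

A streaming method that trains and merges adapters fits this definition. Its state holds the current adapter and optimizer variables, and $K$ counts the merges.

---

**Algorithm 1** Sequential recovery with active rank $s$

Set $\widehat\Delta_0=0$, $\ell=2048r$, $n=2048d$ and $J=\lceil\log_2(2/\epsilon)\rceil$.

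For $j=0,\dots,J-1$, writing $e=y-\sigma_\alpha((\mathbf W_0+\widehat\Delta_j)^\top x)$:

1. Read $\ell$ examples and freeze their vectors $e$, at most $s$ at a time.
2. Split an orthonormal basis of the span of these vectors into at most $\lceil\ell/s\rceil$ blocks $V_b$, each with at most $s$ columns.
3. For each block in turn, accumulate $Z_b=(\lambda_\alpha n)^{-1}\sum xe^\top V_b$ over $n$ new examples, and freeze it.
4. Let $\widehat\Delta_{j+1}$ be a best rank-$r$ approximation of $\widehat\Delta_j+\sum_bZ_bV_b^\top$.

Return $\widehat\Delta_J$.

---

The matrices $V_b$ and $\widehat\Delta_j$ are functions of the frozen list, so they occupy no active state. Appendix A.7 specifies the rounding.

## 4 Theory

We state the tradeoff first and then the steps of the lower bound. The lower bound cuts the stream into batches and treats the state at the end of a batch as a message. We keep the posterior well spread inside an ellipsoid and bound the information in one message. Summing these bounds limits how fast the ellipsoid can shrink. All proofs are in Appendix A.

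### 4.1 Samples versus active memory

**Theorem 4.1 (Lower bound).** *Let $d\le S\le cd^2$ and $KS\le cd^2L$. Every $(N,S,K)$-learner with accuracy $\epsilon$ satisfies*
$$N\ge c\,dL\,\max\left\{1,\ \min\left\{\frac{rd}{S},\ \frac{d^2L}{KS},\ \Big(\frac{d^2}{S}\Big)^{1/3}\right\}\right\},$$
*where the middle term is infinite if $K=0$. In particular, if $r\le d^{1/3}$, $d\le S\le rd$ and $K\le cdL/r$, then*
$$N\ge c\,\frac{rd^2}{S}\,L .$$

The proof gives the learner the exact preactivations. The theorem therefore holds for any labels generated from $(x,\Delta^\top x)$ by a known, possibly random, rule. This includes a deep network whose first layer is adapted.

**Theorem 4.2 (Upper bounds).**

1. *For each $1\le s\le r$, Algorithm 1 has accuracy $\epsilon$ with*
$$S\le Cs(d+m)w,\qquad K\le C(r/s)L,\qquad N\le C(r/s)dL .$$
2. *There is a learner with accuracy $\epsilon$, $S\le C(d+m)w$ and $K=N\le CdL$.*

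**Corollary 4.3 (Near-tight tradeoff).** *There are constants $C_1,c_1>0$ with the following property. Suppose $r\le d^{1/3}$, $m\le d$,*
$$C_1dw\le S\le C_1rdw,\qquad C_1rL\le K\le c_1dL/(rw).$$
*Then the least sample size $N^\star$ that permits accuracy $\epsilon$ satisfies*
$$c\,\frac{rd^2L}{S}\le N^\star\le Cw\,\frac{rd^2L}{S}.$$

**Reading the tradeoff.** Take $r\le d^{1/3}$, $m\le d$, and a state that holds one rank-one factor pair. Ignore factors of $w$. With about $rL$ freezes, $rdL$ examples are necessary and sufficient. Allowing up to about $dL/r$ freezes does not help. For large $r$, reaching the joint-training sample size $dL$ takes about $dL$ freezes, which is one per example.

### 4.2 Regular posteriors

The hard target is $\Delta=r^{-1/2}[B,\,0]$, where $B$ is uniform on
$$\mathcal E_0=\{B\in\mathbb R^{d\times r}:\|B\|_F^2\le r\}.$$
In this paper an *ellipsoid* is a set
$$\mathcal E(\mu,F)=\{B:\|(B-\mu)F^{-1}\|_F^2\le r\},$$
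with $\mu\in\mathbb R^{d\times r}$ and $F\in\mathbb R^{r\times r}$ invertible. Its volume is $|\mathcal E(\mu,F)|=|\det F|^d|\mathcal E_0|$.

A probability measure $\nu$ with bounded density is *regular on $\mathcal E$* if $\nu(\mathcal E)=1$ and
$$\nu(\mathcal E')\le2\big(|\mathcal E'|/|\mathcal E|\big)^{1/4}\quad\text{for every ellipsoid }\mathcal E'. \tag{1}$$
The prior is regular on $\mathcal E_0$. A message may destroy regularity, but revealing a little more about $B$ restores it.

**Lemma 4.4 (Restoring regularity).** *Let $\nu$ be a probability measure with bounded density and $\nu(\mathcal E)=1$. Up to a $\nu$-null set, there is a countable partition into sets $A_i$ such that $\nu(\cdot\mid A_i)$ is regular on an ellipsoid $\mathcal E_i$ with $|\mathcal E_i|\le|\mathcal E|$. Moreover,*
$$\log\frac1{\nu(A_i)}\le\frac14\log\frac{|\mathcal E|}{|\mathcal E_i|}+\zeta_i,\qquad \zeta_i\ge0,\qquad\sum_i\nu(A_i)\zeta_i\le2 .$$

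**Lemma 4.5 (Negative determinant moments).** *Let $\nu$ be regular on $\mathcal E_0$. Let $V\subset\mathbb R^d$ be a subspace with $j:=\dim V+r\le d/32$, and let $P_V^\perp$ project onto its orthogonal complement. Then*
$$\mathbb E_\nu\det(B^\top P_V^\perp B)^{-d/32}\le e^{Cjr}.$$

### 4.3 One-round information bound

We write $\mathsf I,\mathsf H,\mathsf h,\mathsf D$ for mutual information, entropy, differential entropy and relative entropy. A *batch of size $n$* is a pair $(X,XB)$, where $X\in\mathbb R^{n\times d}$ is an independent standard Gaussian matrix. The analysis uses one extra batch $\mathcal G=(X',X'B)$ of size $\lfloor d/2\rfloor$, called the *ghost sample*. The learner never sees it.

**Proposition 4.6 (Information in one message).** *Let the law of $B$ be regular on some ellipsoid, and let $r\le n\le d/64$. Let $M$ be a function of a batch of size $n$ that takes at most $e^k$ values. Then $\mathsf I(B;M\mid\mathcal G)\le C\,b(n,k)$, where*
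$$b(n,k)=\min\left\{\frac{nk}{d}+r^2+\frac{n^2r}{d},\ \ \frac{rk}{d}+nr\right\}.$$

The leading term $nk/d$ does not grow with $r$, although the batch contains $nr$ exact labels. This is where the factor $r$ in Theorem 4.1 comes from.

### 4.4 Multi-round propagation

A *$(T,n,k)$-protocol* has $T$ rounds. Each round produces one of at most $e^k$ messages, as a function of a fresh batch of size $n$ and all earlier messages. The estimate $\widehat B$ is a function of the messages.

**Theorem 4.7 (Protocol lower bound).** *Let $B$ be uniform on $\mathcal E_0$, and let $r\le n\le d/64$. If a $(T,n,k)$-protocol achieves $\|\widehat B-B\|_F\le\epsilon\sqrt r$ with probability at least $1/2$, then*
$$T\,b(n,k)\ge c\,rdL .$$

**Corollary 4.8 (Unlimited memory within a stage).** *Consider a procedure with $K$ stages. Each stage processes $n$ fresh examples arbitrarily, reads all earlier updates, and retains only an $S$-bit update. Suppose it has accuracy $\epsilon$, with $r\le d/64$, $K\le cdL/r$ and $KS\le cd^2L$. Then*
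$$n\ge c\min\Big\{d,\ \frac{rd^2L}{KS},\ d\sqrt{L/K}\Big\}.$$

This covers the direction-locked algorithm of Anonymous (2026) and its free-factor variant, when they use fresh batches and store updates in finite precision. For $K\asymp rL$ and $S\le d\sqrt r$, it forces $\Omega(\sqrt r\,dL)$ examples in total.

## 5 Discussion

In the range of Corollary 4.3, active memory and data are exchanged at a fixed rate: their product is $rd^2L$ up to the word size. Spending a new batch on each frozen piece is thus a near-optimal way to learn with a small state. Momentum, sketching and optimizer-state compression fall under Definition 3.1, so they can gain at most a factor of order $w$.

**Implication for prediction.** The lower bound also applies to Leaky-ReLU prediction error. For any square-integrable predictor $f$, put $\widehat\Delta=\lambda_\alpha^{-1}\mathbb E[xf(x)^\top]-\mathbf W_0$. Bessel's inequality gives $\|\widehat\Delta-\Delta\|_F^2\le4\,\mathbb E\|f(x)-y\|^2$. A predictor with root-mean-square error $\epsilon/2$ therefore yields parameter error at most $\epsilon$.

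## 6 Limitations and Future Work

The results concern Gaussian inputs and one pass. Anonymous (2026) observe that a reused batch works well in experiments, and our bound does not cover reuse. We do not determine the tradeoff for $r>(S^2/d)^{1/3}$, for $m\gg d$, or for all intermediate values of $K$. The rank restriction comes from the two additive terms in the first bound of Proposition 4.6. For unlimited memory within a stage, we obtain a factor $\sqrt r$ and not $r$.

Algorithm 1 is not the direction-locked procedure. It uses known rank and norm bounds, and the model does not charge it for recomputation from the frozen list. We report no experiments.

## A Proofs of Main Theory Results

Besides textbook information theory, we use two published facts.

**Reverse hypercontractivity** (Borell, 1982). Let $Z,Z'$ be independent standard Gaussian vectors, let $0\le\rho<1$, and put $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z')$. For $f\ge0$, we have $\mathbb E\log T_\rho f(Z)\ge\log\|f\|_{1-\rho^2}$. Hence, for $0\le f\le1$,
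$$\mathbb E\log T_\rho f(Z)\ge\frac{\log\mathbb Ef(Z)}{1-\rho^2}. \tag{2}$$

**Gaussian singular values** (Davidson & Szarek, 2001). For $p\ge r$, all singular values of a standard Gaussian $p\times r$ matrix lie within $\sqrt r+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

### A.1 Proof of Lemma 4.4

Let the density be at most $\beta$, and start with $R_1=\mathcal E$. While $\nu(R_i)>0$, set
$$\tau_i=\sup_{\mathcal E'}\nu(R_i\cap\mathcal E')\,|\mathcal E'|^{-1/4}.$$
This is finite because $\nu(\mathcal E')\le\min\{1,\beta|\mathcal E'|\}$. No ellipsoid larger than $\mathcal E$ gives a larger ratio than $\mathcal E$ itself. We can therefore choose $\mathcal E_i$ with $|\mathcal E_i|\le|\mathcal E|$ and ratio at least $\tau_i/2$. Put $A_i=R_i\cap\mathcal E_i$ and $R_{i+1}=R_i\setminus A_i$.

For every ellipsoid $\mathcal E'$,
$$\nu(A_i\cap\mathcal E')\le\tau_i|\mathcal E'|^{1/4}\le2\nu(A_i)(|\mathcal E'|/|\mathcal E_i|)^{1/4},$$
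which proves regularity. Also,
$$\nu(R_i)|\mathcal E|^{-1/4}\le\tau_i\le2\nu(A_i)|\mathcal E_i|^{-1/4}\le2\beta^{1/4}\nu(A_i)^{3/4}.$$
If the process does not terminate, then $\nu(A_i)\to0$, so $\nu(R_i)\to0$. Thus the sets $A_i$ exhaust $\nu$. The same display gives the claimed inequality with $\zeta_i=\log(2/\nu(R_i))$. Since $\nu(A_i)=\nu(R_i)-\nu(R_{i+1})$,
$$\sum_i\nu(A_i)\zeta_i\le\int_0^1\log(2/t)\,dt\le2 .\qquad\square$$

### A.2 Proof of Lemma 4.5

We average (1) over ellipsoids whose centers have columns in $V$. Fix coordinates on $V$, and stack the center and shape as $\theta=(\mu;F)\in\mathbb R^{j\times r}$. Define
$$\psi_\theta(B)=|\det F|\,\big(\|(B-\mu)F^{-1}\|_F^2/r\big)^{r/2}.$$
The set $\{\psi_\theta\le t\}$ is an ellipsoid of volume $t^d|\mathcal E_0|$. By (1),
$$\mathbb E_\nu\psi_\theta^{-d/8}\le\int_0^\infty\min\{1,2z^{-2}\}\,dz\le3 . \tag{3}$$

Fix $B\in\mathcal E_0$. Let $Q$ be the coordinate matrix of its projection onto $V$. Let $D=(B^\top P_V^\perp B)^{1/2}$, which is almost surely invertible, and let $u=-2\log\det D$. Since $\|Q\|_F^2+\|D\|_F^2\le r$,
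$$\|Q\|_F^2+\|D-I\|_F^2\le2(r-\operatorname{tr}D)\le u . \tag{4}$$
Put $\delta=\sqrt{j/d}\le1/2$, and consider
$$\Theta_B=\{(Q;D)+ED:\ E=(E_1;E_2)\in\mathbb R^{j\times r},\ \|E\|_2\le\delta\}.$$

*The value of $\psi_\theta$ on $\Theta_B$.* For $\theta\in\Theta_B$, we have $F=(I+E_2)D$ and
$$\|(B-\mu)F^{-1}\|_F^2=\|(I+E_2)^{-1}\|_F^2+\|E_1(I+E_2)^{-1}\|_F^2 .$$
The singular values $t_i$ of $I+E_2$ lie in $[1-\delta,1+\delta]$. Using $r\log(z/r)\le z-r$,
$$2\log\psi_\theta(B)\le-u+\sum_{i=1}^r(2\log t_i+t_i^{-2}-1)+4r\delta^2\le-u+Cr\delta^2 .$$
Thus $\psi_\theta(B)^{-d/8}\ge e^{du/16-Cjr}$ on $\Theta_B$.

*The mass of $\Theta_B$.* Let $\pi$ be the Gaussian law on $\theta$ with mean $(0;I)$ and independent entries of variance $160/d$. For $\theta\in\Theta_B$, inequality (4) gives
$$\|\theta-(0;I)\|_F^2\le\big(\tfrac32\sqrt u+\delta\sqrt r\big)^2\le5u+2jr/d .$$
So the density of $\pi$ on $\Theta_B$ is at least $d^{jr/2}e^{-du/64-Cjr}$.

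A standard Gaussian $j\times r$ matrix has norm at most $4\sqrt j$ with probability at least $1/2$, and its density is below $1/2$. The operator-norm ball of radius $4\sqrt j$ therefore has volume at least one. Rescaling this ball and applying $E\mapsto ED$ gives
$$|\Theta_B|\ge(16d)^{-jr/2}e^{-ju/2}.$$
Since $j\le d/32$, it follows that $\pi(\Theta_B)\ge e^{-du/32-Cjr}$.

Combining the two estimates, $\int\psi_\theta(B)^{-d/8}\,d\pi\ge e^{du/32-Cjr}$. Integrate over $B$ and apply (3). $\square$

### A.3 Removing the exact constraints

The map $B\mapsto(B-\mu)F^{-1}$ preserves our family of ellipsoids and ratios of their volumes. It also transforms batches invertibly into batches. In proving Proposition 4.6, we may therefore assume that $B\sim\nu$ is regular on $\mathcal E_0$. Then $\det(B^\top B)\le1$.

Write $Y=XB$ and $M=\phi(X,Y)$. Define
$$\bar B=B(B^\top B)^{-1/2},\qquad P=\bar B\bar B^\top,\qquad P^\perp=I-P,\qquad \Xi=X\bar B,\qquad X_\parallel=\Xi\bar B^\top .$$
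The matrix $\Xi$ is standard Gaussian, and both $\Xi$ and $X_\parallel$ are functions of $(B,Y)$. Let $\Pi$ project $\mathbb R^n$ onto the column space of $Y$, which almost surely has dimension $r$. Put $\Sigma=I-\Pi/2$.

Given $(B,Y)$, take independent standard Gaussian matrices $G_1,G_2$ and realize $X$ as follows:
$$U=X_\parallel+\Pi G_1\big(\tfrac12P+\tfrac1{\sqrt2}P^\perp\big),\qquad
\widetilde X=U+\Sigma^{1/2}G_2,\qquad X=X_\parallel+\widetilde XP^\perp . \tag{5}$$
This gives the correct conditional law of $X$, because $\Pi/2+\Sigma=I$.

Given $(B,Y,U)$, the law $\gamma$ of $\widetilde X$ depends only on $(Y,U)$. The law $\gamma_B$ of $X$ is $\gamma$ conditioned on $xB=Y$. The next lemma bounds how well the message can distinguish these two laws. Write $\phi_*$ for pushforward under $\phi(\cdot,Y)$, and set
$$\mathcal D=\mathbb E\,\mathsf D(\phi_*\gamma_B\,\|\,\phi_*\gamma).$$

**Lemma A.1.** *We have $\mathsf I(B;Y)\le Cr^2$ and $\mathsf I(B;Y,U)\le Cnr$. For every integer $q\ge2$ with $qr\le d/32$,*
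$$\mathcal D\le C\Big(\frac kq+r^2+\frac{n^2r}{d}+\frac{nqr^2}{d}\Big).$$

*Proof.* **Step 1: the information in $Y$ and $U$.** Compare the law of $Y$ given $B$ with a standard Gaussian. Jensen's inequality and Lemma 4.5 with $V=\{0\}$ give
$$\mathsf I(B;Y)\le\tfrac n2\,\mathbb E\big[\|B\|_F^2-r-\log\det(B^\top B)\big]\le Cnr^2/d .$$
Next compare the law of $U$ given $(B,Y)$ with that of $\Pi G_1/\sqrt2$. The means differ by $X_\parallel$, and $r^2$ variances differ by a factor of two. Hence $\mathsf I(B;U\mid Y)\le\mathbb E\|\Xi\|_F^2+r^2\le2nr$.

**Step 2: a moment inequality.** Fix $(Y,U)$, and let $\kappa=(2\pi)^{-nr/2}(\det\Sigma)^{-r/2}$. Under $\gamma$, the density of $xB$ at $Y$ is $\kappa p_B$, where
$$p_B=\det(B^\top B)^{-n/2}\exp\Big(-\tfrac12\big\|\Sigma^{-1/2}(Y-UB)(B^\top B)^{-1/2}\big\|_F^2\Big).$$
For a finite measure $\omega$ on full-rank matrices $B$, put
$$Z(\omega)=\sup_{\dim V\le(q-1)r}\int\det(B^\top P_V^\perp B)^{-n/2}\,d\omega .$$
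If $Z(\omega)<\infty$, we claim that every Borel set $A$ satisfies
$$\int p_B\,\gamma_B(A)\,d\omega\le Z(\omega)\,\gamma(A)^{1-1/q}. \tag{6}$$

Let $\varphi_\tau$ be the centered Gaussian density of variance $\tau$ on $\mathbb R^{n\times r}$. Set $g_\tau(x)=\kappa^{-1}\int\varphi_\tau(xB-Y)\,d\omega$. For $\mathbf B=[B_1,\dots,B_q]$, the density of $x\mathbf B$ under $\gamma$ is at most $\kappa^q\det(\mathbf B^\top\mathbf B)^{-n/2}$. Expanding the $q$th power therefore gives
$$\int g_\tau^q\,d\gamma\le\int\det(\mathbf B^\top\mathbf B)^{-n/2}\,d\omega^{\otimes q}\le Z(\omega)^q .$$
The last step uses $\det(\mathbf B^\top\mathbf B)=\prod_i\det(B_i^\top P_{V_i}^\perp B_i)$, where $V_i$ is the column span of $B_1,\dots,B_{i-1}$. We integrate over $B_q$ first and over $B_1$ last.

For bounded continuous $f\ge0$, as $\tau\to0$,
$$\kappa^{-1}\int f(x)\varphi_\tau(xB-Y)\,d\gamma\to p_B\int f\,d\gamma_B .$$
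Fatou's lemma and Hölder's inequality now give
$$\int p_B\Big(\int f\,d\gamma_B\Big)d\omega\le Z(\omega)\|f\|_{L^{q/(q-1)}(\gamma)} .$$
Monotone convergence yields (6) for open sets. Outer regularity of $\gamma$ extends it to Borel sets.

**Step 3: application to the posterior.** Fix $(Y,U,M)$, and let $A=\{x:\phi(x,Y)=M\}$. By Step 1, $\mathsf I(B;Y,U,M)\le Cnr+k<\infty$. So the posterior of $B$ has a density $h$ relative to $\nu$.

Take $\eta=16n/d\le1/4$ and $\omega=h^{1-\eta}\nu$. Hölder's inequality and Lemma 4.5 give
$$Z(\omega)\le\sup_V\big(\mathbb E_\nu\det(B^\top P_V^\perp B)^{-d/32}\big)^\eta\le e^{C\eta qr^2}.$$
The left side of (6) is the posterior mean of $h^{-\eta}p_B\gamma_B(A)$. Apply Jensen's inequality and then average over $(Y,U,M)$:
$$-\eta\,\mathsf I(B;Y,U,M)+\mathbb E\log p_B+\mathbb E\log\gamma_B(A)\le(1-1/q)\,\mathbb E\log\gamma(A)+C\eta qr^2 .$$

By (5), $\Xi-U\bar B=-\frac12\Pi G_1\bar B$, so $\mathbb E\log p_B\ge-r^2/4$. Also,
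$$\mathbb E\log\gamma_B(A)=-\mathsf H(M\mid B,Y,U)\ge-k,\qquad \mathbb E\log\gamma(A)=\mathbb E\log\gamma_B(A)-\mathcal D .$$
Consequently,
$$(1-1/q)\mathcal D\le k/q+r^2/4+\eta\,\mathsf I(B;Y,U,M)+C\eta qr^2 .$$
In particular, $\mathcal D$ is finite. Since $\gamma$ does not depend on $B$,
$$\mathsf I(B;Y,U,M)\le\mathsf I(B;Y,U)+\mathcal D\le Cnr+\mathcal D . \tag{7}$$
Substitute (7) and use $1-1/q-\eta\ge1/4$. $\square$

### A.4 Proof of Proposition 4.6

Given $B$, the ghost sample is independent of $(X,Y,M)$. Thus $\mathsf I(B;M\mid\mathcal G)\le\mathsf I(B;M)$. The bound $C(rk/d+nr)$ follows from (7) and Lemma A.1 with $q=\lfloor d/(32r)\rfloor$.

For the other bound, take $q=\lfloor d/(32n)\rfloor$, which gives
$$\mathcal D\le C(nk/d+r^2+n^2r/d). \tag{8}$$
Let $p$ and $\widetilde p$ be the laws of $\phi(X,Y)$ and $\phi(\widetilde X,Y)$ given $(B,Y)$. Averaging over $U$ and using convexity gives $\mathbb E\,\mathsf D(p\|\widetilde p)\le\mathcal D$. For any message distribution $Q$ determined by $(Y,\mathcal G)$,
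$$\mathsf I(B;M\mid\mathcal G)\le\mathsf I(B;Y)+\mathsf I(B;M\mid Y,\mathcal G)\le Cr^2+\mathbb E\,\mathsf D(p\|Q). \tag{9}$$
We construct $Q$ by simulating the batch from the ghost sample.

**The simulator.** Let $Y'=X'B$ and $\Xi'=X'\bar B$, and define
$$\Gamma=Y(Y'^\top Y')^{-1}Y'^\top=\Xi(\Xi'^\top\Xi')^{-1}\Xi'^\top,\qquad\rho=\|\Gamma\|_2 .$$
We have $\mathbb E\|\Xi\|_2^2\le Cn$. The least singular value of $\Xi'$ is at least $\sqrt d/4$, except with probability $2e^{-cd}$. Hence
$$\mathbb E\min\{\rho^2,1\}\le Cn/d . \tag{10}$$
If $\rho>1/2$, let $Q$ be uniform, so that $\mathsf D(p\|Q)\le k$. Otherwise let $Q$ be the law of $\phi(X^\sharp,Y)$ given $(Y,\mathcal G)$, where
$$X^\sharp=\Gamma X'+(I-\Gamma\Gamma^\top)^{1/2}G$$
and $G$ is a fresh standard Gaussian matrix.

**Its average law.** Condition on $(B,Y,Y')$ with $\rho\le1/2$. Then $X'=\Xi'\bar B^\top+G'P^\perp$ for a standard Gaussian $G'$. Since $\Gamma\Xi'=\Xi$,
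$$X^\sharp=X_\parallel+\big[\Gamma G'+(I-\Gamma\Gamma^\top)^{1/2}G\big]P^\perp+(I-\Gamma\Gamma^\top)^{1/2}GP .$$
For both $X^\sharp$ and $\widetilde X$, the parts along $P$ and $P^\perp$ are independent, and the part along $P^\perp$ is standard Gaussian.

The matrices $X^\sharp\bar B$ and $\widetilde X\bar B$ both have mean $\Xi$ and independent Gaussian columns. Their column covariances are $I-\Gamma\Gamma^\top$ and $I-\Pi/4$, respectively. The range of $\Gamma$ lies in that of $\Pi$, so
$$I-\Pi/4\preceq I-\Gamma\Gamma^\top\preceq I .$$
The density of $\widetilde X$ is therefore at most $(4/3)^{r^2/2}$ times that of $X^\sharp$. For each message $a$, this gives
$$\mathbb E_{G'}Q(a)\ge e^{-r^2}\,\widetilde p(a). \tag{11}$$

**Its fluctuations.** Define
$$f(z)=\Pr\nolimits_G\big[\phi\big(X_\parallel+zP^\perp+(I-\Gamma\Gamma^\top)^{1/2}GP,\ Y\big)=a\big].$$
Almost surely $\rho>0$. For an independent standard Gaussian $G''$, the matrix
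$$Z=\rho^{-1}\big(\Gamma G'+(\rho^2I-\Gamma\Gamma^\top)^{1/2}G''\big)$$
is standard Gaussian. Because $GP$ and $GP^\perp$ are independent, $Q(a)=\mathbb E[T_\rho f(Z)\mid G']$. Jensen's inequality, (2) and (11) yield
$$\mathbb E_{G'}\log Q(a)\ge\frac{\log\widetilde p(a)-r^2}{1-\rho^2}.$$
Sum against $p(a)$, which does not depend on $G'$:
$$\mathbb E_{G'}\mathsf D(p\|Q)\le\frac{\rho^2\mathsf H(p)+\mathsf D(p\|\widetilde p)+r^2}{1-\rho^2}.$$

Since $\mathsf H(p)\le k$, the two cases for $\rho$ together give
$$\mathbb E\,\mathsf D(p\|Q)\le4k\,\mathbb E\min\{\rho^2,1\}+\tfrac43(\mathcal D+r^2).$$
Equations (8)–(10) complete the proof. $\square$

### A.5 Proof of Theorem 4.7

After each message, apply Lemma 4.4 to the current posterior and ellipsoid, and record the index of the set containing $B$. The protocol does not use these indices. Let $\mathcal T$ be the sequence of messages and indices. It is discrete, so all the posteriors have bounded densities.

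Before every round, and at the end, the posterior is regular on the current ellipsoid. Write the final ellipsoid as $\mathcal E(\mu,F)$, and put
$$\Lambda=\log\frac{|\mathcal E_0|}{|\mathcal E(\mu,F)|}=-d\log|\det F|\ge0 .$$

**Finiteness.** Let $P(\mathcal T)$ be the probability of the realized sequence. Summing the inequalities of Lemma 4.4 gives $-\log P(\mathcal T)\le\Lambda/4+\zeta$, with $\mathbb E\zeta\le T(k+2)$. The realized sequence forces $B\in\mathcal E(\mu,F)$, so $P(\mathcal T)\le e^{-\Lambda}$. Thus $\mathbb E\Lambda$ and $\mathsf H(\mathcal T)$ are finite.

**Upper bound on information.** Use the same ghost sample in all rounds. Its design $X'$ is independent of $B$ and of the entire protocol. Proposition 4.6 therefore applies conditionally on each past sequence. Each index contributes at most its conditional entropy, which Lemma 4.4 bounds. By the chain rule and $b(n,k)\ge1$,
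$$\mathsf I(B;\mathcal T\mid\mathcal G)\le CT\,b(n,k)+\tfrac14\mathbb E\Lambda . \tag{12}$$

**Lower bound on information.** Let $O_1,O_2$ be orthonormal bases of the row space and kernel of $X'$, chosen as functions of $X'$. Their dimensions are $d_1$ and $d_2\ge d/2$. The ghost sample is equivalent to $(X',O_1^\top B)$.

Put $h_0=\frac12\log(2\pi e/d)$. The formula for the volume of a ball gives $\mathsf h(B)\ge drh_0-C\log d$. By rotational invariance and independence of $X'$,
$$\mathbb E\|O_1^\top B\|_F^2\le rd_1/d,\qquad\mathbb E\|O_2^\top(B-\mu)F^{-1}\|_F^2\le rd_2/d .$$
The Gaussian maximum-entropy bound then gives
$$\mathsf h(O_1^\top B\mid X')\le d_1rh_0,\qquad\mathsf h(O_2^\top B\mid X',\mathcal T)\le d_2rh_0-\frac{d_2}{d}\,\mathbb E\Lambda .$$
It follows that
$$\mathsf I(B;\mathcal T\mid\mathcal G)\ge\mathsf h(B)-\mathsf h(O_1^\top B\mid X')-\mathsf h(O_2^\top B\mid X',\mathcal T)\ge\tfrac12\mathbb E\Lambda-C\log d .$$
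Together with (12), this gives $\mathbb E\Lambda\le CT\,b(n,k)+C\log d$.

**Success.** The protocol succeeds when $B\in\mathcal E(\widehat B,\epsilon I)$. By (1), this has probability at most $2e^{(\Lambda-rdL)/4}$ given $\mathcal T$. Markov's inequality at the level $rdL/2$ gives
$$\frac12\le\frac{2\,\mathbb E\Lambda}{rdL}+2e^{-rdL/8}.$$
For large $d$, this forces $\mathbb E\Lambda\ge rdL/8$, and the term $C\log d$ can be absorbed. $\square$

### A.6 Proofs of Theorem 4.1 and Corollary 4.8

Run the learner on $\Delta=r^{-1/2}[B,0]$. Its labels can be computed from $(x,B^\top x)$. Fix a seed for which its average success probability is at least $1/2$. Let $\widehat B$ be $\sqrt r$ times the first $r$ columns of its output.

For $n\le d$, simulate the learner by a protocol. In each round, feed it rows of the batch until it has read $n$ rows, frozen its state, or finished. Announce its state, the number of rows read, and whether it froze. Discard the unread rows. Stopping depends only on rows already read, so the learner sees an independent stream. The announcements determine its frozen list. We may take
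$$T=\lceil N/n\rceil+K,\qquad k=2S ,$$
because $2^{S+1}(n+1)\le e^{2S}$. The same reduction works at every rank below $r$.

**The term $dL$.** Use rank one and $n=\lceil S/d\rceil\le d/64$. Theorem 4.7, with the second expression in $b$, gives
$$dL\le C\big(N+(K+1)S/d\big).$$
If the constant in the hypotheses is small enough, the last term can be absorbed. Hence $N\ge cdL$.

**The remaining terms.** Let $c_0$ be the constant of Theorem 4.7, and set
$$r_0=\min\Big\{r,\ \frac{c_0dL}{16K},\ (S^2/d)^{1/3}\Big\}.$$
It suffices to prove $N\ge cr_0d^2L/S$. If $r_0\le2S/d$, this follows from $N\ge cdL$.

Otherwise, use rank $r'=\lfloor r_0\rfloor\ge r_0/2>S/d$ and batch size $n=\lfloor r'^2d/S\rfloor$. Then
$$r'\le n\le(Sd)^{1/3}\le d/64,\qquad nk/d\le2r'^2,\qquad n^2r'/d\le r'^2 .$$
Theorem 4.7 gives
$$N/n+1+K\ge\frac{c_0dL}{4r'} .$$
By the definition of $r_0$, we have $K\le c_0dL/(16r')$. We also have $1\le c_0dL/(16r')$, since $r'\le(S^2/d)^{1/3}$ and $S/d^2$ is small. Therefore $N\ge c_0ndL/(8r')\ge cr_0d^2L/S$.

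Under the hypotheses of the final assertion of Theorem 4.1, the inner minimum equals $rd/S$. This proves the theorem.

For Corollary 4.8, we may assume $n\le d/64$. The procedure gives a $(K,\max\{n,r\},S)$-protocol, so
$$c_0rdL\le K\big(nS/d+n^2r/d\big)+K\big(rS/d+2r^2\big).$$
By hypothesis, the last term is at most $c_0rdL/2$. Hence either $KnS/d$ or $Kn^2r/d$ is at least $c_0rdL/4$. $\square$

### A.7 Proofs of Theorem 4.2 and Corollary 4.3

**One phase in exact arithmetic.** Condition on the past, and let $R=R_j=\Delta-\widehat\Delta_j$. This matrix has rank at most $2r$. Since $\sigma_\alpha(z)=\lambda_\alpha z+\frac{1-\alpha}2|z|$ and $\sigma_\alpha$ is 1-Lipschitz,
$$\mathbb E[xe^\top]=\lambda_\alpha R,\qquad\|e\|\le\|R^\top x\| .$$
For an orthogonal projection $P$ of rank $p$, the Gaussian fourth-moment formula gives
$$\mathbb E\|Px\|^2\|e\|^2\le(p+2)\|R\|_F^2 . \tag{13}$$

Let $P$ project onto the column space of $R$, and let $V$ be the full basis from step 2. The matrix $(\lambda_\alpha\ell)^{-1}\sum_{i\le\ell}Px_ie_i^\top$ has mean $R$, and its rows lie in the span of $V$. By (13) and $\lambda_\alpha\ge1/2$,
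$$\mathbb E\|R(I-VV^\top)\|_F^2\le\frac{4(2r+2)}{\ell}\|R\|_F^2 .$$
Given $V$, each $Z_b$ has mean $RV_b$. Since $\sum_b\|V_b^\top e\|^2\le\|e\|^2$,
$$\sum_b\mathbb E\|Z_b-RV_b\|_F^2\le\frac{4(d+2)}{n}\|R\|_F^2 . \tag{14}$$
The two errors are orthogonal, so $\mathbb E\|R-\sum_bZ_bV_b^\top\|_F^2\le\|R\|_F^2/64$. Truncation at most doubles the distance to $\Delta$, because $\operatorname{rank}\Delta\le r$. Writing $a_j=(\mathbb E\|R_j\|_F^2)^{1/2}$, we obtain $a_{j+1}\le a_j/4$.

**Rounding.** In phase $j$, round each recorded vector $e$ and each summand of $Z_b$ entrywise to the grid of spacing $\delta_j=c2^{-j}(dm)^{-2}$. Form $V$ from the rounded vectors.

In the range estimate, use the rounded vectors in the comparison matrix. This changes it by at most $C\sqrt{rm}\,\delta_j$ in root-mean-square Frobenius norm. The matrices $Z_b$ have at most $dm$ entries in total, and each changes by at most $n\delta_j$. For small $c$, therefore,
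$$a_{j+1}\le a_j/4+2^{-j}/4 .$$
Since $a_0\le1$, induction gives $a_j\le2^{-j}$. Markov's inequality gives $\Pr(\|R_J\|_F>\epsilon)\le1/4$.

**Word size.** In phase $j$, the absolute values of all recorded entries and summands have expected total at most $(Cdm)^C2^{-j}$. By Markov's inequality, with probability at least $3/4$, every number stored in every phase $j$ is $\delta_j$ times an integer of magnitude at most $J(Cdm)^C$. Such an integer takes $Cw$ bits. A learner that aborts on overflow therefore still succeeds with probability at least $1/2$.

The state holds at most $s\max\{d,m\}$ numbers. Each phase uses at most $2\lceil\ell/s\rceil$ freezes and $\ell+n\lceil\ell/s\rceil$ examples. This proves part 1.

For part 2, use $n$ examples per phase and freeze each pair $(x,e)$. Round $x$ with spacing $\delta_0$ and $e$ with spacing $\delta_j$. Add $(\lambda_\alpha n)^{-1}\sum xe^\top$ to the estimate. Inequality (14) applies with the single block $V=I$, and rounding contributes at most $C\sqrt{dm}\,\delta_j$ when $a_j\le2^{-j}$. The induction and the word-size bound are unchanged.

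For Corollary 4.3, apply part 1 with $s=\lfloor S/(C_1dw)\rfloor\in[1,r]$, taking $C_1$ large. If $c_1$ is then small enough, the hypotheses imply $S\le cd^2$ and $KS\le cd^2L$, and the inner minimum in Theorem 4.1 equals $rd/S$. This gives the lower bound. $\square$
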